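# A hybrid feedback for exact finite-time rendezvous with saturated thrusters and a minimum impulse bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper designs a closed-form hybrid feedback for impulsive rendezvous with a target on an unperturbed orbit of any eccentricity $e<1$. The thrusters are subject to saturation, a dwell time, and a minimum impulse bit not exceeding a fixed fraction $\kappa<1$ of the saturation level. For the linearized dynamics, including the Hill-Clohessy-Wiltshire model, the chaser reaches the target exactly, in finite time, from every initial state. For the nonlinear two-body dynamics, the same holds from every elliptic orbit lying with a given margin inside an altitude shell that contains the target orbit, provided the minimum impulse bit is small enough for that margin. The chaser's orbit never leaves the shell. When the minimum impulse bit is zero, the closed loop is also finite-time stable. For any admissible maneuver, some value of a single tuning parameter matches both its fuel and its duration (plus one orbit) up to a constant factor. This factor depends only on $e$, $\kappa$, the dwell time and, in the nonlinear case, the shell and the margin.

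## I. Introduction

Servicing, resupply and debris removal require a chaser spacecraft to join a target using little fuel and little onboard computation. Maneuvers are usually modelled as velocity jumps. Real thrusters bound these jumps from above, need time between firings, and cannot produce a nonzero jump below the minimum impulse bit. The relative motion is often described by the Hill-Clohessy-Wiltshire (HCW) equations, which require a circular target orbit and a small separation.

For the HCW model, Seuret, Vazquez and Zaccarian [1] used hybrid systems theory [2] to prove global asymptotic stability under saturation and dwell time, with an optimization-free feedback. They give no time or fuel estimate, and list the minimum impulse bit, safety constraints and eccentric orbits as future work. Linearized eccentric motion is treated by hybrid laws without saturation in [3], and by predictive control with saturation in [4]. A minimum thrust is included in [5], which studies local invariance of a hovering region, and in the mixed-integer scheme of [6]. The event-triggered law of [7] has regional guarantees. For the nonlinear dynamics, [8] obtains global asymptotic stability with continuous thrust, and [9] combines saturated continuous thrust with a periapsis constraint and a phasing loop. Exact closed-form impulsive maneuvers at any separation are developed for trajectory design in [10].

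This paper gives one optimization-free feedback for the HCW model, its eccentric counterpart and the nonlinear two-body problem. It strengthens the main theorem of [1] from asymptotic to finite-time stability. It also achieves exact rendezvous with a positive minimum impulse bit, which must be below the saturation level and, in the nonlinear model, small. Time and fuel are optimal up to constant factors under suitable tuning. To our knowledge, no earlier feedback has these guarantees.

Several ingredients are classical. The geometry of tangent Kepler orbits is described in [11], [12], and tangential burns followed by a nodal plane change appear in [10]. Splitting a burn over whole revolutions is standard practice, see [13]. The fuel lower bound used for circular orbits is known from formation flying [14], and square-root braking curves come from servomechanism design [15]. The contribution is a feedback that combines them under all three thruster constraints, together with its global analysis.

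Section II states the problem, and Section III shows how small impulses are delivered exactly. Sections IV and V stabilize the orbit and the phase along it. Section VI combines them into the main result. Section VII compares the feedback with arbitrary maneuvers and with [1], and Section VIII concludes.

## II. Problem Statement

### A. Linearized and nonlinear models

Choose units in which the gravitational parameter and the target's semilatus rectum equal one. In an inertial basis $(e_x,e_y,e_z)$, the target state $x_*=(r_*,v_*)$ has period $P_*$ and satisfies
$$
r_*=\frac{(\cos\theta_*,\sin\theta_*,0)}{1+e\cos\theta_*},\qquad \dot\theta_*=(1+e\cos\theta_*)^2,\qquad 0\le e<1 .
$$
We consider two models, both without disturbances.

- **Model K** is the Kepler problem: $x=(r,v)$, with $\dot r=v$ and $\dot v=-r/|r|^3$. Rendezvous means $x=x_*$.
- **Model L** is its linearization along $x_*$, with state $x=(\delta r,\delta v)$. Rendezvous means $x=0$. In the target's rotating frame these are the Tschauner-Hempel dynamics, and for $e=0$ the HCW dynamics.

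Write $\hat r=r/|r|$. Let $\theta$ be the polar angle of $r$ about $e_z$ (zero on the axis), $P$ the orbital period, and $\mathrm{Rot}(\omega,\psi)$ the rotation by $\psi$ about a unit vector $\omega$. If $h=r\times v\ne0$, the elements
$$
q=(n,A,E),\qquad n=h/|h|,\quad A=|h|^{-2},\quad E=A\,(v\times h-\hat r)
$$
are constant in free motion, and
$$
1/|r|=A+E\cdot\hat r,\qquad v=A^{-1/2}\,n\times(E+A\hat r). \tag{1}
$$
The target has $q_*=(e_z,1,E_*)$ with $E_*=e\,e_x$. In model L, the symbols $r,v,\hat r,n,\theta,P$ refer to the target, and $\delta$ denotes the differential at $x_*$ applied to $x$.

For model K, fix a shell $R_1<|r|<R_2$ containing the target orbit, with $0<R_1<R_2\le\infty$. Define the margin and the safe set by
$$
m=\min\{1/R_1-A,\;A-1/R_2\}-|E|,\qquad \mathcal S=\{x:\ h\neq0,\ m>0\}.
$$
By (1), $\mathcal S$ consists of all states whose free orbit is an ellipse inside the shell, with any inclination. The margin is concave in $(A,E)$, and each set $\{m\ge m_0\}$ with $m_0>0$ is compact. On $\mathcal S$, the elements are bounded, $m\le A$, and $|v|\le V:=\sqrt{2/R_1}$.

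### B. Propulsive model and constraints

A pulse $u\in\mathbb R^3$ adds $Qu$ to the velocity, where $Q\in SO(3)$ gives the thruster axes. In model L we take $Q=\mathrm{Rot}(e_z,\theta_*)$, the frame used in [1]. In model K, $Q$ is any continuous function of $r$ that equals $I$ when $\theta=0$, for example $Q\equiv I$.

A maneuver is *admissible* if every component of every pulse satisfies
$$
u_j=0\quad\text{or}\quad u_m\le|u_j|\le u_M,
$$
and nonzero pulses on the same axis are at least $t_D>0$ apart. We assume $u_M>0$ and $0\le u_m\le\kappa u_M$ for a fixed $\kappa\in(0,1)$. The setting of [1] is model L with $e=0$ and $u_m=0$. The *duration* of a maneuver is the time of its last nonzero pulse, and its *fuel* is $\sum|u|_1$.

In model K, fix also $m_0\in(0,m(x_*)]$, a lower bound on the initial margin. The controller does not use $m_0$. The letter $C$ denotes positive constants that depend only on $e,t_D,\kappa$ and, in model K, on $R_1,R_2,m_0$. They do not depend on $u_m$, $u_M$, the tuning parameter or the initial state.

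### C. Control objectives

Let $\nu$ be the least positive integer with $(\nu-\frac12)P_{\min}\ge t_D$, where $P_{\min}=P_*$ in model L and $P_{\min}=2\pi R_1^{3/2}$ in model K. Note that $P\ge P_{\min}$ on $\mathcal S$. With $M(\theta)=\int_0^\theta(1+e\cos s)^{-2}ds$, define the orbit error $\rho$, the time lag $\alpha$ and the drift $\beta$ by
$$
\begin{array}{llll}
\text{K:}& \rho=|q-q_*|,& \alpha=M(\theta_*)-M(\theta),& \beta=\nu(P-P_*),\\
\text{L:}& \rho=|\delta q|,& \alpha=-M'(\theta_*)\,\delta\theta,& \beta=\nu\,\delta P .
\end{array}
$$
In model K, $\alpha$ is taken modulo $P_*$ in $[-P_*/2,P_*/2]$. Rendezvous is equivalent to $\varepsilon:=\rho+|\alpha|=0$. The objective is to reach $\varepsilon=0$ in finite time by admissible pulses, keeping $x\in\mathcal S$ in model K.

**Lemma 1.** *There is $\bar\rho>0$, with $\bar\rho=\infty$ in model L, such that the following hold.*

*(a) Free motion preserves $\rho$ and $\beta$, and pulses preserve $\alpha$. Free motion of duration $\nu P$ restores $(r,v)$ and adds $\beta$ to $\alpha$.*

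*(b) If $\rho\le\bar\rho$, then $|\beta|+|\dot\alpha|\le C\rho$, and a velocity jump of size $|u|\le\bar\rho$ changes $\rho$ by at most $C|u|$. In model K, $\{\rho\le\bar\rho\}$ is a compact subset of $\mathcal S$ on which $\theta$ is smooth and $\dot\theta>0$.*

*(c) For any times $t_1,t_2$ on a trajectory, with the supremum taken between them,*
$$
|\alpha(t_2)|\le|\alpha(t_1)|+C(1+|t_2-t_1|)\sup\rho . \tag{2}
$$

*(d) Up to constant factors, $\varepsilon$ equals $|x|$ in model L, and equals $|x-x_*|$ near the target in model K.*

*Proof.* Consider model K first. Item (a) follows from periodicity and $\frac{d}{dt}M(\theta_*)=1$. By (1), $(q,\theta)$ are smooth coordinates near the compact target orbit, which gives (d). In these coordinates, $\beta$ and $\dot\alpha=1-M'(\theta)\dot\theta$ are smooth and vanish at $q=q_*$ for every $\theta$. This gives (b) for small $\bar\rho$. Item (c) follows by integration if $\sup\rho\le\bar\rho$, and from $|\alpha|\le P_*/2$ otherwise.

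For model L, differentiate these relations along the target orbit. In (a), the variation of the duration $\nu P$ contributes nothing, because $\dot\alpha=0$ there. The differentials of $\beta$ and $\dot\alpha$ involve only $\delta q$. All bounds are then global by linearity and periodicity. ∎

### D. Hybrid dynamical systems framework

For $0\le a<b$, let $\mathrm{sat}_b$ be the saturation at level $b$, and define
$$
\varphi_{a,b}(d)=\begin{cases}-a\,\mathrm{sign}(d),&0<|d|<a,\\ \mathrm{sat}_b(d),&\text{otherwise.}\end{cases}
$$
A request that is too small is thus answered by a minimal pulse in the opposite direction.

The controller stores a mode $p\in\{1,2,3\}$ and a list of one to three *commands* $(\tau_j,d_j)\in[0,\nu+\frac12]\times\mathbb R^3$. Here $\tau_j$ is a wait, counted in revolutions, and $d_j$ is a requested impulse in thruster axes. Together with $(\theta_*,x)$, this is the state of the following hybrid system in the sense of [2].

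- **Flow** ($\tau_1\ge0$). The spacecraft move freely and $\dot\tau_1=-1/P$. The other controller states are constant.
- **Jump** ($\tau_1=0$). The pulse $u=\varphi_{u_m,u_M}(d_1)$, computed componentwise, is fired. If $u\ne d_1$, the first command becomes $(\nu,d_1-u)$. Otherwise it is removed. If the list is then empty, a *planner* is called at the post-pulse state and returns a new list and mode.

The controller is *at rest* if $p=1$ and the list is $\{(0,0)\}$, which triggers an immediate call in mode 1.

The planner is defined in Sections IV and V. To fire at a given point of the orbit, it selects a wait in $[\nu-\frac12,\nu+\frac12]$ that leads to this point. This uses Kepler's equation only in its explicit direction, from anomaly to time. Wherever several choices are allowed, the jump map contains all of them, and our results hold for every resulting solution.

As long as $x\in\mathcal S$ in model K, each wait set by the controller lasts at least $t_D$. The pulses of a solution starting at rest are therefore admissible.

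## III. Exact delivery of a command

Set $N=2\lceil\sqrt\kappa/(1-\sqrt\kappa)\rceil$.

**Lemma 2.** *Let $b>0$, $0\le a\le\sqrt\kappa\,b$ and $|d|\le b$. The iteration $d\mapsto d-\varphi_{a,b}(d)$ reaches zero in at most $N$ steps. All iterates other than the initial one have modulus at most $2a$. The values of $|\varphi_{a,b}|$ along the iteration sum to at most $|d|+Na$.*

*Proof.* One step suffices unless $0<|d|<a$. By symmetry, take $0<d<a$. The next two iterates are $d+a<2a$ and $\max\{0,d-(b-a)\}$. Zero is reached after $j=\lceil d/(b-a)\rceil\le N/2$ such pairs. The values of $\varphi_{a,b}$ sum to $d$ and the negative ones sum to $-ja$, so their moduli sum to $d+2ja$. ∎

Call $Qd$ the *ideal impulse* of a command $d$. In model K, use compactness to choose $\bar u>0$ such that velocity changes of size at most $4\bar u$ map $\{m\ge m_0/2\}$ into $\{m\ge m_0/4\}$. In model L, set $\bar u=\infty$. From now on we assume $u_m\le\bar u$.

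**Lemma 3.** *Suppose that a command with $|d|\le u_M$ becomes due and, in model K, that its ideal impulse would give $m\ge m_0/2$. Then the command is removed within time $C$, using fuel at most $|d|_1+3Nu_m$. At that moment, the firing point and $q$ (respectively $\delta q$) are exactly those produced by the ideal impulse. Between the pulses, the elements are within $Cu_m$ of this value, and $m\ge m_0/4$ in model K.*

*Proof.* Apply Lemma 2 to each component. After every pulse, the undelivered part of $d$ has norm at most $2\sqrt3\,u_m\le4u_m$.

In model K, the state after the first pulse therefore has $m\ge m_0/4$. Its orbit is an ellipse of period at most $C$. After $\nu$ revolutions the chaser has the same position, velocity and thruster axes. By induction, all pulses are fired at the same point, and their effects add up to $Qd$. The bound on the intermediate elements holds because the differential of $q$ is bounded on $\{m\ge m_0/4\}$.

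In model L, the effect of a pulse on $\delta q$ is linear and depends only on $\theta_*$ modulo $2\pi$, which is the same at each pulse. ∎

## IV. Stabilization of the orbit

Mode 1 drives $\rho$ to zero. It uses a tangential impulse with parameter $\lambda$ and a plane change with angle $\psi$:
$$
\begin{array}{lll}
\text{K:}& \big((1+\lambda/A)^{-1/2}-1\big)v,\qquad& (\mathrm{Rot}(\hat r,\psi)-I)\,v,\\
\text{L:}& -\lambda v/2,& \psi\,\hat r\times v .
\end{array} \tag{3}
$$
Multiplying $v$ by a positive scalar preserves $n$ and $E+A\hat r=v\times h/|h|^2$. Hence the tangential impulse acts on the elements exactly by
$$
n^+=n,\qquad (A,E)^+=(A,E)+\lambda\,(1,-\hat r). \tag{4}
$$
The plane change rotates the whole state. It preserves $A$ and applies $\mathrm{Rot}(\hat r,\psi)$ to $n$ and $E$.

By differentiation, (4) also holds for $(\delta n,\delta A,\delta E)$ in model L. There the plane change adds $\psi\,\hat r\times e_z$ to $\delta n$. It preserves $\delta A$ and $\Pi\,\delta E$, where $\Pi$ is the projection onto $e_z^\perp$.

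The planner selects a relative inclination $i\ge0$ and a unit vector $\omega$ orthogonal to $n$ and $e_z$, and computes $\Delta A,\Delta E$, according to
$$
\begin{array}{llll}
\text{K:}& \mathrm{Rot}(\omega,i)\,n=e_z,\ \ i\le\pi,& \Delta A=1-A,& \Delta E=\mathrm{Rot}(\omega,-i)E_*-E,\\
\text{L:}& i\,\omega\times e_z=-\delta n,& \Delta A=-\delta A,& \Delta E=-\Pi\,\delta E .
\end{array}
$$
It also selects a unit vector $\eta\perp n$ with $\Delta E=|\Delta E|\,\eta$. The role of a Lyapunov function is played by
$$
D=i+\tfrac12\max\{|\Delta A|,|\Delta E|\}.
$$
This number does not depend on the selections, except when $i=\pi$ in model K, where any selection may be used. In model K we have $|n-e_z|=2\sin(i/2)$ and $|\Delta E-(E_*-E)|\le e\,i$. In model L we have $|\delta n|=i$ and $\delta E\cdot e_z=-E_*\cdot\delta n$. Thus, in both models,
$$
\rho/C\le D\le C\rho. \tag{5}
$$

Define the step size by $\ell=u_M/2$ in model L and by $\ell=\frac18\min\{1,m\}\min\{1,u_M/V\}$ in model K. Set
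$$
\gamma=\frac{\ell}{\max\{\ell,D\}},\qquad \lambda_1=\frac\gamma2(\Delta A+|\Delta E|),\qquad \lambda_2=\frac\gamma2(\Delta A-|\Delta E|).
$$

**Mode 1.** The planner returns three commands:

1. the tangential impulse $\lambda_1$ at $\hat r=-\eta$;
2. the tangential impulse $\lambda_2$ at $\hat r=\eta$;
3. the plane change $\psi=\gamma i$ at $\hat r=\omega$.

Each wait and impulse is computed on the orbit produced by the preceding ideal impulses. The next mode is 2 if $D\le\ell$, and 1 if $D\ge\ell$.

**Lemma 4.** *From any state (in $\mathcal S$ for model K), the three ideal impulses have norm at most $u_M$ and replace $D$ by $(1-\gamma)D=\max\{0,D-\ell\}$. In model K, the margin is at least $m/2$ after the first impulse, and at least $\min\{m,m(x_*)\}$ after the other two. The norms are also at most $C\gamma D$, provided $m\ge m_0$ in model K.*

*Proof.* We have
$$
|\lambda_1|+|\lambda_2|=\gamma\max\{|\Delta A|,|\Delta E|\}\le2\gamma D\le2\ell. \tag{6}
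$$
In model L, $|v|\le2$, so each impulse has norm at most $2\gamma D\le u_M$.

In model K, $2\ell\le m/4\le A/4$. The current value of $A$ therefore stays above three quarters of its initial value, and $|\lambda/A|\le1/3$ in (3). Since $|(1+z)^{-1/2}-1|\le|z|$ for $|z|\le1/3$, each tangential impulse has norm at most $3V\gamma D/m$. The plane change has norm at most $V\gamma D$. Both bounds are below $u_M$, by the choice of $\ell$.

By (4), the first two impulses together add $\gamma(\Delta A,\Delta E)$ to $(A,E)$, or to $(\delta A,\delta E)$. The third replaces $i$ by $(1-\gamma)i$ with the same node $\omega$, and in model K it rotates $\Delta E$ without changing its norm. Thus $i$, $|\Delta A|$ and $|\Delta E|$ are all multiplied by $1-\gamma$. In model K the new inclination is below $\pi$, so the new value of $D$ is unambiguous.

Finally, the first impulse lowers $m$ by at most $2|\lambda_1|\le m/2$. After the second, $(A,E)$ is a convex combination of its initial value and $(1,\mathrm{Rot}(\omega,-i)E_*)$, whose margin is $m(x_*)$. Concavity gives the stated bound. The third impulse preserves $m$. ∎

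**Theorem 1.** *Suppose that the planner is called in mode 1 with $\rho=\rho_0$, $D=D_0$ and, in model K, $m\ge m_0$. Within time $C(1+\rho_0/u_M)$, it is called in mode 2 with $\rho=0$. Until then, both $\rho$ and the fuel used are at most $C(\rho_0+u_m)$, and $x\in\mathcal S$ in model K. For the HCW model, the fuel is at most $D_0+Cu_m(1+D_0/u_M)$.*

*Proof.* By Lemma 4 and induction, Lemma 3 applies to every command, and in model K we have $m\ge m_0$ at every call. Each step takes time at most $C$ and reduces $D$ by $\min\{D,\ell\}$. Mode 2 is entered only with $D=0$, and after at most $2+D_0/\inf\ell$ steps. This number is at most $C(1+\rho_0/u_M)$ by (5); in model K we also use $\ell\ge\min\{1,u_M\}/C$ and $D_0\le C$.

The quantities $\gamma D$ sum to $D_0$. The ideal impulses therefore cost at most $C\rho_0$ and keep $\rho\le C\rho_0$. By Lemma 3, their delivery adds at most $Cu_m$ to $\rho$. It adds at most $Cu_m(1+\rho_0/u_M)\le C(u_m+\rho_0)$ to the fuel.

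In the HCW model, $v$ and $\hat r\times v$ are unit vectors along thruster axes. By (3) and (6), the ideal cost of a step is exactly $\frac12(|\lambda_1|+|\lambda_2|)+\gamma i=\gamma D$. ∎

## V. Stabilization of the phase

Modes 2 and 3 remove the lag by pulses along $e_y$, fired at $\theta=0$. Let $H(P)=-\frac12(2\pi/P)^{2/3}$ be the energy of an orbit of period $P$. The pulse $\sigma(w)e_y$ changes $\beta$ by exactly $w$ if
$$
\begin{array}{ll}
\text{K:}& \sigma(w)=\sqrt{(v\cdot e_y)^2+2H(P+w/\nu)-2H(P)}-v\cdot e_y,\\
\text{L:}& \sigma(w)=w/c,\qquad c:=3\nu P_*/(1-e),
\end{array}
$$
where $v$ is the velocity at the firing point.

In model K, $\sigma$ is smooth in $(q,w)$ near $(q_*,0)$. It vanishes for $w=0$, and $\partial_w\sigma=1/c$ at $(q_*,0)$. After decreasing $\bar\rho$ if necessary, we can thus fix $B_{\max}\in(0,P_*/4)$ with two properties.

- If $\rho\le\bar\rho$ and $|w|\le B_{\max}$, the pulse keeps $x$ in $\mathcal S$ and
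$$
\kappa^{1/4}|w|\le c\,|\sigma(w)|\le\kappa^{-1/4}|w|. \tag{7}
$$
- If moreover $\rho=0$ before the pulse, then $\rho<\bar\rho$ and $\rho\le C|w|$ after it.

These choices do not involve $m_0$, $u_m$ or $u_M$. In model L, (7) and the second property always hold, and we set $B_{\max}=\infty$.

Let $B_{\min}=\kappa^{-3/4}c\,u_m$. In model K, decrease $\bar u$ so that $u_m\le\bar u$ implies $B_{\min}\le B_{\max}$. The tuning parameter is a drift limit $B$, from which we define $a$, $b$ and $J$:
$$
B\in[B_{\min},B_{\max}]\setminus\{0\},\qquad a=\kappa^{-1/4}c\,u_m,\qquad b=\min\{B,\kappa^{1/4}c\,u_M\},\qquad J=\lfloor B/b\rfloor. \tag{8}
$$
The value $B=J=\infty$ is allowed in model L. We have $a\le\sqrt\kappa\,b$, $u_m\le CB$ and $B/2\le Jb\le B$. By (7), if $w=0$ or $a\le|w|\le b$, the command $\sigma(w)e_y$ is delivered in a single pulse. Define the braking curve
$$
f(y)=\min\{y,\ \sqrt{by},\ (J+\tfrac12)b\}.
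$$

In modes 2 and 3, the planner selects a wait leading to $\theta=0$, predicts the lag $\alpha$ at that time, and returns the single command $\sigma(w)e_y$. In model K this rule applies when $\rho\le\bar\rho$; when $\rho\ge\bar\rho$, the call is treated as a call in mode 1.

**Mode 2.** Take $w=\varphi_{a,b}(-\alpha)$ and go to mode 3.

**Mode 3.** With $s=|\beta|$, take
$$
w=\begin{cases}
b\,\mathrm{sign}(\beta)&\text{(accelerate) if }\alpha\beta\le0,\ s\ge b/2,\ s+b\le f(|\alpha|),\\
0&\text{(coast) if }\alpha\beta\le0,\ s\ge b/2,\ s\le f(|\alpha|)\le s+b,\\
-\mathrm{sat}_b(\beta)&\text{(brake) if }\alpha\beta\ge0\ \text{ or }\ s\le b/2\ \text{ or }\ s\ge f(|\alpha|).
\end{cases}
$$
These cases cover all possibilities. After accelerating or coasting, stay in mode 3. After braking, go to mode 1 if $s\le b$, and stay in mode 3 if $s\ge b$.

Consecutive pulses in these modes are exactly $\nu$ revolutions apart. Let $\alpha_k$ be the lag at pulse $k$ and $\beta_k$ the drift just after it. Lemma 1(a) gives, in both models, the exact double integrator
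$$
\beta_k=\beta_{k-1}+w_k,\qquad \alpha_{k+1}=\alpha_k+\beta_k .
$$
Write $y_k=|\alpha_k|$ and $s_k=|\beta_k|$. Call step $k$ *regular* if $\alpha_k\beta_k\le0$ and $s_k\le f(y_k)$. A regular step gives $y_{k+1}=y_k-s_k$ and does not reverse the sign of the lag.

**Lemma 5.** *Accelerating and coasting steps are regular. A braking step that follows a regular step with $s_k\ge b$ is regular.*

*Proof.* The first claim holds by definition. For the second, $s_{k+1}=s_k-b$, and neither the lag nor the drift reverses its sign. Since $by_k\ge s_k^2$,
$$
by_{k+1}\ge s_k(s_k-b)\ge\max\{s_{k+1}^2,\ bs_{k+1}\}.
$$
Also $s_{k+1}\le s_k\le(J+\frac12)b$. Hence $s_{k+1}\le f(y_{k+1})$. ∎

**Theorem 2.** *Suppose that the planner is called in mode 2 with $\rho=0$ and $|\alpha|=y$. Then rendezvous is achieved within time*
$$
C\big(1+\sqrt{y/u_M}+y/B\big),
$$
*and all later pulses are zero. The fuel is at most $C(u_m+\min\{B,\sqrt{u_My}\})$. Throughout, $\rho<\bar\rho$ and $\varepsilon\le C(y+u_m)$.*

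*Proof.* An *episode* runs from a call in mode 2 to the next call in mode 1. We show below that $|\beta|\le B$ and that each $w$ is zero or satisfies $a\le|w|\le b$. These facts and the following observations hold together, by induction on the pulses.

All pulses of an episode are fired at the same point and along the same axis. The current orbit is thus the one that the single pulse $\sigma(\beta)e_y$ would produce from the target orbit. In model L this is linearity. In model K, the velocity at the firing point is a positive multiple of $e_y$, so it is determined by the period. Hence $\rho<\bar\rho$ and $\rho\le C|\beta|$.

An episode ends with $\beta=0$, hence with $\rho=0$. Mode 1 then issues three zero commands and returns to mode 2 within time $C$, with $\alpha$ unchanged.

*Step 1: an episode with $y_0>b$.* Step $0$ is regular, with $s_0=b$. By Lemma 5, all steps are regular and $s_k$ is a multiple of $b$, up to and including the first index with $s_k=0$. This index is finite, because $y_k$ decreases by at least $b$ at each earlier step. Regularity gives
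$$
s_k\le\min\{y_0,\sqrt{by_0},Jb\}. \tag{9}
$$
Up to that index, braking at step $k$ requires $s_{k-1}\ge f(y_k)$, since $\alpha_k\beta_{k-1}\ge0$ is possible only if $y_k=0$. Consequently, every coasting or braking step satisfies
$$
f(y_k)\le s_k+b. \tag{10}
$$

Such a step, with $s_k>0$, cannot be followed by an acceleration. Otherwise $s_k+b\le f(y_{k+1})\le f(y_k)\le s_k+b$ with $y_{k+1}<y_k$. This is impossible, because $f$ is strictly increasing until it reaches $(J+\frac12)b$, which is not a multiple of $b$. So $s_k$ first increases and then never increases again, and $\sum|w_k|=2\max s_k$.

By (9), there are at most $\sqrt{y_0/b}$ accelerations. At a coasting or braking step with $s_k\ge b$, we have $y_k\ge b$, and (10) gives $f(y_k)\le2s_k$. Hence one of the following holds.

- $s_k\ge Jb/2$. This occurs at most $4y_0/B$ times.
- $s_k\ge\frac12\sqrt{by_k}$. Then $\sqrt{y_k}-\sqrt{y_{k+1}}\ge s_k/(2\sqrt{y_k})\ge\sqrt b/4$, so this occurs at most $4\sqrt{y_0/b}$ times.

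When $s_k$ first vanishes, (10) gives $f(y_k)\le b$, hence $y_k\le b$. The episode ends after at most one further command, which is zero.

*Step 2: an episode with $y_0<2b$.* Accelerating or coasting at step $1$ would require $\alpha_1\beta_0\le0$ and $b/2\le s_0\le y_1$. If $0<y_0<a$, then $\alpha_1\beta_0>0$. Otherwise, either $y_1=0$ or $y_1=y_0-b<b=s_0$. In every case the controller brakes, with $w_1=-w_0$.

The episode thus replaces $d=-\alpha$ by $d-\varphi_{a,b}(d)$. Starting from a lag of modulus $y'\le b$, Lemma 2 shows that at most $N$ episodes give $\alpha=0$, with $\sum|w|\le2(y'+Na)$. The intermediate lags have modulus at most $2a<2b$, so this step applies to each of these episodes. In model K, $2b<P_*/2$, so the lag does not wrap around.

*Conclusion.* There is at most one episode as in Step 1 before the lag first satisfies $|\alpha|\le b$. The total number of steps is at most $C(1+\sqrt{y/b}+y/B)$. This gives the time bound, since either $b=\kappa^{1/4}cu_M$, or $b=B$ and $\sqrt{y/b}\le1+y/B$. Moreover,
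$$
\sum|w|\le4\min\{y,\sqrt{by},B\}+2Na .
$$
With (7), this bounds the fuel and gives $\rho\le C(y+u_m)$. The lag at firing times is at most $\max\{y,2a\}$, and (2) bounds it in between. Once $\rho=\alpha=0$, all commands are zero. ∎

## VI. Combined hybrid feedback

We now consider the closed loop of Section II-D with the complete planner. For initial errors $\rho_0$ and $\alpha_0$, put
$$
\Lambda=|\alpha_0|+(\rho_0+u_m)(1+\rho_0/u_M).
$$

When $u_m=0$, we also allow arbitrary initial controller states. In that case, let $\mathbb X$ be the set of closed-loop states with all $|d_j|\le u_M$. In model K, we further require that $x\in\mathcal S$ and that executing the stored commands keeps $x$ in $\mathcal S$. This requirement is an open condition, and it holds for every $x\in\mathcal S$ when the controller is at rest. The attractor is the compact set
$$
\mathcal A=\{\varepsilon=0,\ \ d_j=0\text{ for all stored commands}\}\subset\mathbb X .
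$$

**Theorem 3 (main result).** *Let $0\le e<1$, $t_D>0$, $u_M>0$ and $0\le u_m\le\min\{\kappa u_M,\bar u\}$, where $\bar u=\infty$ in model L. Let $B$ satisfy (8).*

*(i) Start the controller at rest, from any state in model L or any state with $m\ge m_0$ in model K. Every maximal solution is defined for all $t\ge0$, uses admissible pulses, and in model K stays in $\mathcal S$. It achieves exact rendezvous after finitely many pulses, and all later pulses are zero. Its error, duration $T$ and fuel $F$ satisfy*
$$
\sup\varepsilon\le C\Lambda,\qquad T\le C\Big(1+\sqrt{\frac{\Lambda}{u_M}}+\frac\Lambda B\Big),\qquad F\le C\big(\rho_0+u_m+\min\{B,\sqrt{u_M\Lambda}\}\big). \tag{11}
$$

*(ii) If $u_m=0$, then in both models the closed loop satisfies the hybrid basic conditions [2, Assumption 6.5] relative to $\mathbb X$, and $\mathcal A$ is globally finite-time stable on $\mathbb X$. That is, $\mathcal A$ is Lyapunov stable, and every maximal solution from $\mathbb X$ is complete and reaches $\mathcal A$ in finite time.*

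*Proof.* (i) By Theorem 1, mode 2 is reached with $\rho=0$ within time $C(1+\rho_0/u_M)$, while $\rho\le C(\rho_0+u_m)$. By (2), $|\alpha|\le C\Lambda$ during this interval. Theorem 2 then applies with $y\le C\Lambda$. Adding the estimates and using $\rho_0/u_M\le\sqrt{\Lambda/u_M}$ gives (11). In model K, both theorems keep $x$ in $\mathcal S$. Jumps are therefore at least $t_D$ apart, so the pulses are admissible and the solution exists for all $t\ge0$.

(ii) Each stored command is now delivered in one pulse. The set $\mathbb X$ is forward invariant, by Lemma 4, (7) and the choice of $B_{\max}$.

*Basic conditions.* Encode the list by its length and three slots, with unused slots set to zero. The flow and jump sets are closed in $\mathbb X$, and the flow map and the pulse are continuous. The planner has nonempty values and is locally bounded. Its selections ($i$, $\omega$, $\eta$, the waits, the representative of $\alpha$, the case and the next mode) range over locally bounded sets defined by equalities and nonstrict inequalities between continuous functions. Its commands are continuous in the state and these selections, because $\varphi_{0,b}=\mathrm{sat}_b$. The jump map is thus outer semicontinuous.

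*Finite-time convergence.* Part (i) applies from any call in mode 1; in model K, take $m_0=\min\{m(x),m(x_*)\}$ at that call. It suffices to show that such a call occurs. The initial list is exhausted in finite time, and mode 2 leads to mode 3.

Suppose that the rule of mode 3 is applied forever. Then each braking step starts with $|\beta|\ge b$ and reduces $|\beta|$ by $b$. There must be infinitely many accelerating or coasting steps. By Lemma 5, all steps from the first of these onward are regular. Hence $y_{k+1}=y_k-s_k\ge0$ from then on, while $s_k\ge b/2$ infinitely often. This is a contradiction.

*Stability.* Let $\varepsilon+\max_j|d_j|\le\zeta$ initially, where $\zeta$ is small compared with $b$, $u_M$ and $\bar\rho$. The initial list is exhausted within time $C$, and Lemma 1 gives $\varepsilon\le C\zeta$ until then.

If the next call is in mode 2, it chooses $|w|\le C\zeta$ and leads to mode 3. A call in mode 3 has $|\beta|\le C\zeta<b/2$, so it chooses $w=-\beta$ and leads to mode 1. A call in mode 1 thus occurs within time $C$, with $\varepsilon\le C\zeta$ throughout. From that call, (11) gives $\varepsilon\le C\zeta$ forever; in model K we use $m_0=m(x_*)/2$.

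Every stored command later becomes a jump of the velocity error, so Lemma 1(d) also gives $|d_j|\le C\zeta$. This proves stability of $\mathcal A$. ∎

For model L with $e=0$, part (ii) gives global asymptotic stability for the plant and constraints of [1], and adds finite-time convergence. The next two remarks show that two restrictions in Theorem 3 cannot be removed.

**Remark 1.** The condition $u_m<u_M$ is necessary for the HCW model. Let $(r_x,r_y,r_z,v_x,v_y,v_z)$ be the relative state in the rotating frame, with $x$ radial and $y$ along-track. The quantity $2r_x+v_y$ is constant in free motion and changes by $u_y$ at a pulse. If $u_m=u_M$, it is invariant modulo $u_M$, so no controller converges from all states. Global exact rendezvous in the HCW model is therefore possible if and only if $u_m<u_M$.

**Remark 2.** If $u_m>0$, no feedback makes the rendezvous state asymptotically stable. A chaser on the target orbit with an arbitrarily small nonzero lag must fire in order to converge. Just before or just after that pulse, its velocity error is at least $u_m/2$. The error bound in (11) tends to $Cu_m$ as the initial error vanishes, so it has the best possible order in this limit.

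## VII. Time and fuel performance

We compare the feedback with arbitrary admissible maneuvers, including open-loop optimal ones.

**Theorem 4.** *In the setting of Theorem 3(i), suppose that some admissible maneuver achieves rendezvous from the same initial state, with duration $T'$ and fuel $F'>0$. Then*
$$
F\le C(F'+B),\qquad T\le C(1+T')(1+F'/B). \tag{12}
$$
*Moreover:*

*(a) the fixed tuning $B=B_{\max}$ gives $T\le C(1+T')$;*

*(b) the tuning $B=\min\{B_{\max},F'+B_{\min}\}$ gives both $T\le C(1+T')$ and $F\le CF'$;*

*(c) for the HCW model and any $B$ satisfying (8), $F\le(1+Cu_m/u_M)F'+CB$. In particular, if $u_m=0$, the fuel tends to the infimum over all admissible rendezvous maneuvers as $B\to0$.*

*Proof.* We first show that
$$
\rho_0\le CF',\qquad |\alpha_0|\le CF'(1+T'),\qquad F'\le Cu_M(1+T'). \tag{13}
$$
The last inequality holds because each axis fires at most $1+T'/t_D$ times.

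For the others, follow the comparison maneuver backward from rendezvous. In model L, Lemma 1(b) gives $\rho\le CF'$ throughout, and (2) bounds $\alpha_0$. In model K, the same induction applies if $F'$ is below a constant small enough to keep $\rho\le\bar\rho$. For larger $F'$, the inequalities hold because $\rho_0$ and $\alpha_0$ are bounded on $\mathcal S$.

From (13) we obtain $\rho_0/u_M\le C(1+T')$, and hence
$$
\Lambda\le C(F'+u_m)(1+T')\le Cu_M(1+T')^2 .
$$
Substituting into (11) and using $u_m\le CB$ gives (12).

In model L, (a) is (12) with $B=\infty$. In model K, the term $\Lambda/B$ in (11) comes from $y/B$ in Theorem 2, which is at most $P_*/(2B_{\max})$. This proves (a). In (b), the time bound follows from (a) if $B=B_{\max}$, and from (12) otherwise. The fuel bound follows from $B\le F'+Cu_m$ and $F'\ge u_m$.

For (c), use the coordinates of Remark 1. We have $\delta A=-2(2r_x+v_y)$. Linearizing (1) and $n\cdot r=0$ gives $\delta E\cdot\hat r=3r_x+2v_y$ and $\delta n\cdot\hat r=-r_z$. Differentiating in time shows that the along-track components of $\delta E$ and $\delta n$ are $-v_x$ and $-v_z$. Therefore
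$$
D=\sqrt{r_z^2+v_z^2}+\max\Big\{|2r_x+v_y|,\ \tfrac12\sqrt{(3r_x+2v_y)^2+v_x^2}\Big\}. \tag{14}
$$
This quantity is constant in free motion and changes by at most $|u|_1$ at a pulse. Thus $D_0\le F'$, the lower bound familiar from [14]. Theorems 1 and 2 give $F\le D_0+Cu_m(1+D_0/u_M)+CB$, and (c) follows from $u_m\le CB$. ∎

The improvement over [1] can be seen on a pure along-track offset $r_y=Y>0$, with $u_m=0$. There $2r_x+v_y=0$, so the controller of [1] never fires along-track. The quantity $r_y-2v_x$ is then constant in free motion and changes by $-2u_x$ at a pulse. That controller consequently spends fuel at least $Y/2$. It needs at least $Y/(4u_M)$ radial pulses just to halve this quantity, so its time also grows at least linearly in $Y$.

By (11), the present law with $B=\infty$ finishes in time $O(1+\sqrt{Y/u_M})$ with fuel $O(\sqrt{u_MY})$. With finite $B$, its fuel is $O(B)$ for every $Y$.

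As a second example, take the initial state $(r_x,v_x,r_y,v_y)=(-60,0,1000,0)$ simulated in [1], in SI units and with mean motion $0.0011$ rad/s. Formula (14) gives a fuel infimum of $0.132$ m/s. The present law approaches it as $B\to0$, at the price of a longer maneuver. The controller of [1] spends $0.132$ m/s along-track. Since the initial drift only increases the offset, it spends at least $0.55$ m/s more radially.

## VIII. Conclusion

A closed-form hybrid feedback achieves exact finite-time rendezvous under saturation, dwell time and a minimum impulse bit below the saturation level. The result is global for the linearized dynamics at every eccentricity below one. For the two-body dynamics, it covers all elliptic orbits in a safety shell when there is no minimum impulse bit, and those with a given margin when the bit is small. With suitable tuning, time and fuel are simultaneously optimal up to constant factors.

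These constants have not been optimized. The law fires at most about twice per revolution, so at short range it may be slower than laws that fire more often. Disturbances, navigation errors and keep-out zones around the target are not treated here and are the natural next steps.
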